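# The Optimal Regret Constant for δ-Safe Opponent Modeling in Normal-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who models an opponent should not earn less than the minimax payoff because of estimation errors. We study this requirement in repeated finite normal-form games with known rewards and observed opponent actions. A learner is δ-safe if, against a stationary opponent, its strategy in game $t$ earns at least the minimax payoff with probability at least $1-\delta_t$. For $\delta_t$ proportional to $1/t$, Wang et al. (2011) obtained regret $O(\sqrt{T\ln T})$. We prove that the optimal worst-case regret in every such game is $\sigma\sqrt{2T\ln T}+O(\sqrt T)$. Here $\sigma$ is the largest standard deviation of the reward of a best response to a minimax opponent. Our algorithm attains this regret against arbitrary opponents, while the lower bound needs only stationary ones. If the accumulated expected payoff must also stay within a fixed $\varepsilon\in(0,1]$ of the minimax level against every opponent, the optimum becomes $\sigma\sqrt{3T\ln T}+O(\sqrt T)$. If instead all strategies must be safe simultaneously with a fixed probability, the optimal guarantee has leading term $\sigma\sqrt{2T\ln\ln T}$, with the lower bound holding for infinitely many $T$.

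## Introduction

In a repeated game, a minimax strategy protects a player but may gain nothing from a weak opponent. A best response to an estimated model does gain, but it can fall below the minimax payoff when the estimate is wrong. Wang, Boularias, Mülling, and Peters (2011) resolved this conflict by playing the best worst-case strategy against a Kullback-Leibler (KL) confidence set. Against a stationary opponent with $m$ actions, their strategy in game $t$ is safe with probability at least $1-\delta/t$, and their expected regret is $O(\sqrt{mT\ln T})$. This leaves open how much of the regret is forced by safety, and what can be guaranteed when the opponent is not stationary.

Later work keeps a guarantee on each strategy in several forms. Bernasconi-de-Luca et al. (2021) satisfy utility constraints in every repetition with high probability, with sublinear regret against a fixed opponent. Li and Huang (2026) certify a worst-case bound on the loss of each deployed strategy.

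A second line of work limits the accumulated loss against arbitrary opponents (McCracken and Bowling 2004; Ganzfried and Sandholm 2015). Constant loss to a baseline is compatible with regret $O(\sqrt{T\ln T})$ (Even-Dar et al. 2008; Sani, Neu, and Lazaric 2014). Kapralov and Panigrahy (2011) determined this trade-off up to constant factors. Koolen (2013) and Zhang, Cutkosky, and Paschalidis (2022) found sharp constants for two experts and for unconstrained linear prediction, respectively, over all bounded reward sequences. Müller et al. (2025) applied such guarantees to minimax play, including bandit feedback, and Hu, Cai, and Vlatakis-Gkaragkounis (2026) added fast stochastic rates. These cumulative guarantees do not make individual strategies safe. To our knowledge, neither line identifies the cost of δ-safety in a given game, or the cost of both kinds of safety together.

In this paper, we determine these costs up to an additive $O(\sqrt T)$ in every finite normal-form game. Suppose that the strategy in game $t$ may be unsafe against a stationary opponent with probability $\delta_t$, and that the accumulated loss against any opponent may be at most $\varepsilon_t$. For the polynomial schedules of Theorem 2, the optimal regret is

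$$
\sigma\sqrt{2T\,\ln\frac{\sqrt T}{\delta_T\,\varepsilon_T}}\;+\;O(\sqrt T),
$$

where $\sigma$ is computed from the reward matrix by linear programming. The two safety requirements therefore add under the square root, and dropping stationarity from the regret guarantee does not change the leading term. We also show that the algorithm of Wang et al. misses the optimal constant by a factor of at least $\sqrt m$ whenever $\sigma>0$. We assume throughout that rewards are known and that the opponent's actions are observed. We do not treat the extensions of Wang et al. to stochastic games and change detection.

Several of our tools are known. We use the product weights of Cesa-Bianchi, Mansour, and Stoltz (2007), which also serve as sequential tests (Waudby-Smith and Ramdas 2024), at many learning rates and time scales (Koolen and van Erven 2015; Howard et al. 2021). Our potential has the form of an optimized certainty equivalent (Ben-Tal and Teboulle 2007). The lower bounds use changes of measure as in Lai and Robbins (1985) and Farrell (1964). The new ingredients are a barrier that makes the player pay only for the variance at equilibrium, and a hybrid opponent which shows that the two safety requirements must be paid for in different games.

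## Strategy Learning in Normal-Form Games

The player has $n\ge2$ actions, the opponent has $m$ actions, and the player's reward matrix is $\mathbf R\in[0,1]^{n\times m}$. The opponent's rewards play no role. Let $v=\max_\pi\min_q\pi^\top\mathbf Rq$ be the minimax payoff and let $\pi^\circ$ attain it. Write $\mathbf A$ for the matrix with entries $A_{aj}=R_{aj}-v$, and put $\ell=\ln(n+1)$.

In game $t$ the player chooses a mixed strategy $\pi_t$ and then observes the opponent's action $j_t$. A learner may depend on past observations and on a private random seed. With $r_t(a)=A_{aj_t}\in[-1,1]$, define

$$
S_t(a)=\sum_{s\le t}r_s(a),\qquad V_t(a)=\sum_{s\le t}r_s(a)^2,\qquad M_t=\max_aS_t(a),\qquad G_t=\sum_{s\le t}\pi_s^\top r_s .
$$

Thus $G_t$ is the accumulated payoff above the minimax level, averaged over the player's own action draws. Since $\pi^{\circ\top}r_t\ge0$, we have $M_t\ge0$.

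The *regret* is $M_T-G_T$. A *stationary* opponent draws its actions independently from a fixed $q$. Against it, the expected regret considered by Wang et al. is

$$
\mathcal R_T(q)=\sum_{t\le T}\mathbb E\Big[\max_a(\mathbf Aq)_a-\pi_t^\top\mathbf Aq\Big]\le\mathbb E[M_T-G_T].
$$

A strategy $\pi$ is *unsafe* against $q$ if $\pi^\top\mathbf Aq<0$. A learner is *$(\delta_t)$-safe* if, for every stationary $q$ and every $t$, the strategy $\pi_t$ is unsafe with probability at most $\delta_t$. It *keeps the budget* $(\varepsilon_t)$ if $G_t\ge-\varepsilon_t$ for every $t$ and every sequence of opponent actions.

The quantity that governs the regret is

$$
\sigma^2=\max\Big\{\sum_jq_jA_{aj}^2\;:\;a\text{ an action},\ q\text{ a distribution},\ \mathbf Aq\le0,\ (\mathbf Aq)_a=0\Big\}.
$$

The constraints say that $q$ holds the player to the minimax payoff and that $a$ is a best response to $q$. They are feasible by the minimax theorem, and $\sigma^2$ is obtained from $n$ linear programs. The objective is the variance of a reward in $[0,1]$, so $\sigma\le1/2$.

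The following error bound, in the style of Hoffman (1952), extends this variance bound to all opponents. All proofs are given after the conclusions.

**Lemma 1.** *There is a finite $K\ge0$, depending only on the game, such that for every action $a$ and distribution $q$,*

$$
\sum_jq_jA_{aj}^2\le\sigma^2+K\max\Big\{\max_{a'}(\mathbf Aq)_{a'},\,-(\mathbf Aq)_a\Big\}. \tag{1}
$$

*In every game, (1) also holds with $(\sigma,K)$ replaced by $(1/2,1)$.*

### δ-Safe Opponent Modeling

We model the opponent by the evidence that each of the player's actions earns more than $v$. The evidence is collected at time scales $4^k$, for $k\ge1$. Let $k(t)$ be the least $k\ge1$ with $4^k\ge t$, so that $t\le4^{k(t)}\le4t$.

Scale $k$ receives a risk $d_k\in(0,1]$ and a fund $f_k\in(0,2^k]$. Define

$$
\Gamma_k=\ln\frac{2^k}{d_kf_k},\qquad I_k=\lceil\Gamma_k+\ell\rceil,\qquad\beta_k=\frac{f_k}{nI_k^3},\qquad\eta_{k,i}=\min\{\tfrac12,\,i2^{-k}\}\quad(1\le i\le I_k).
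$$

We require that $\Gamma_k$ is nondecreasing and $O(k)$. Each triple $(a,k,i)$ is an *account*, with score

$$
Y_t(a,k,i)=\ln\frac{d_k}{nI_k}+\sum_{s\le t}\ln\big(1+\eta_{k,i}\,r_s(a)\big).
$$

The account is *open* in game $t$ if $k\ge k(t)$. A positive score is evidence that $a$ is safe. Since $Y_t\le-\ln2+tI_k2^{-k}$, only finitely many scores are positive at any time.

Let $H(y)=e^y-1-y$ for $y\ge0$ and $H(y)=0$ for $y<0$. This function is convex, with $H'(y)=(e^y-1)_+$. Given a *shift* $c\ge0$, the open accounts assign to action $a$ the weight

$$
\mu_t(a,c)=\sum_{k\ge k(t)}\sum_{i\le I_k}\beta_k\,\eta_{k,i}\,H'\big(Y_{t-1}(a,k,i)-\eta_{k,i}c\big).
$$

This weight is exactly zero until a score becomes positive. It then starts from a small stake, which will limit the loss against arbitrary opponents.

### δ-Safe Strategy Learning

The scores are penalized by the observed variance, which may exceed $\sigma^2$ when the opponent is far from minimax play. We therefore add a second weight that depends on the accumulated rewards and on a *barrier* $b_t$. Put

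$$
w_t=1+\sqrt{t/\ell},\qquad B_t=w_t\ell=\ell+\sqrt{t\ell},\qquad\Theta_t=\sum_{s\le t}\frac2{w_s}\le4\sqrt{t\ell},
$$

and define the total weight

$$
\lambda_t(a,c)=\mu_t(a,c)+\frac1nH'\Big(\frac{S_{t-1}(a)-c-b_t}{w_t}\Big). \tag{2}
$$

In game $t$, action $a$ is a *contender* if $S_{t-1}(a)\ge M_{t-1}-B_t$. It is *trusted* if $\mu_t(a,\Theta_t)>1$.

> **Algorithm 1.** Set $b_0=0$. In games $t=1,2,\dots$:
>
> 1. If every contender is trusted, set $b_t=b_{t-1}$. Otherwise set $b_t=\max\{b_{t-1},M_{t-1}+1\}$.
> 2. Let $c_t$ be the least $c\ge\Theta_t$ with $\sum_a\lambda_t(a,c)\le1$.
> 3. Form $\pi_t$ by giving weight $\lambda_t(a,c_t)$ to each action $a$ and the remaining weight to $\pi^\circ$.
> 4. Play $\pi_t$, observe $j_t$, and update the scores.

Step 2 is a one-dimensional search, because the sum is continuous, nonincreasing in $c$, and eventually zero. The algorithm does not use $T$, $\sigma$ or $K$.

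The barrier rises only when a nearly best action lacks evidence. For large $t$, this forces the opponent's empirical distribution to be close to a minimax strategy, where the relevant variance is at most about $\sigma^2$.

**Theorem 1.** *With parameters as above, Algorithm 1 has the following properties.*

*(a) Against every stationary opponent and for every $t$, the probability that some $\pi_s$ with $s\ge t$ is unsafe is at most $\sum_{k\ge k(t)}d_k$.*

*(b) On every action sequence and for every $t$, $\;G_t\ge-\sum_{k\ge1}f_k\min\{1,t/4^k\}$.*

*(c) On every action sequence and for every $T$, with $\Gamma=\Gamma_{k(T)}$ and a universal constant $C$,*

$$
M_T-G_T\le\sigma\sqrt{2T\Gamma}+C\big(\sqrt{T\ell}+(1+K)(\Gamma+\ell)\big).
$$

*The same bound holds with $(\sigma,K)$ replaced by $(1/2,1)$, and then it does not depend on $m$.*

*(d) Against every stationary opponent, almost surely $\pi_t$ is an exact best response for all large $t$.*

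### Optimality of the Regret

Our main result is that the leading term in Theorem 1 is optimal in each game.

**Theorem 2.** *Fix $\delta,\varepsilon,\gamma\in(0,1]$ and $\alpha\in[0,1/2]$. Let*

$$
\delta_t=\delta t^{-\gamma},\qquad\varepsilon_t=\varepsilon t^\alpha,\qquad\Lambda_T=\ln\frac1{\delta_T}+\ln\frac{\sqrt T}{\varepsilon_T}.
$$

*(i) With $d_k=\delta_{4^k}/(k(k+1))$ and $f_k=\varepsilon_{4^k}/(k(k+1))$, Algorithm 1 is $(\delta_t)$-safe and keeps the budget $(\varepsilon_t)$. On every action sequence and for every $T$,*

$$
M_T-G_T\le\sigma\sqrt{2T\Lambda_T}+C_\gamma\big(\sqrt{T\ell}+(1+K)(\Lambda_T+\ell)\big),
$$

*where $C_\gamma$ depends only on $\gamma$.*

*(ii) For every $(\delta_t)$-safe learner that keeps the budget $(\varepsilon_t)$, and for every $T$, there is a stationary opponent $q$ with*

$$
\mathcal R_T(q)\ge\sigma\sqrt{2T\Lambda_T}-4\Lambda_T-23\sqrt T .
$$

*When $\varepsilon_t=\sqrt t$, this bound holds for all $(\delta_t)$-safe learners, whether or not they keep a budget.*

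Wang et al. use $\delta_t=\delta/t$ and no budget. The optimal regret in their setting is therefore $\sigma\sqrt{2T\ln T}+O(\sqrt T)$. Adding a constant budget raises it to $\sigma\sqrt{3T\ln T}+O(\sqrt T)$. In particular, the factor $\sqrt{\ln T}$ in their bound is necessary exactly in the games with $\sigma>0$. Their algorithm does not attain the optimal constant in any of these games.

**Proposition 3.** *If $\sigma>0$, the KL algorithm of Wang et al. with $\delta_t=\delta/t$ satisfies $\sup_q\mathcal R_T(q)\ge(1-o(1))\,\sigma\sqrt{2mT\ln T}$.*

One may instead fix a confidence level for the entire interaction. Call a learner *uniformly δ-safe* if, against every stationary opponent, the probability that any of its strategies is unsafe is at most $\delta$.

**Theorem 4.** *Fix a game and $\delta\in(0,1)$.*

*(i) With $d_k=\delta/(4k\ln^2(k+1))$ and $f_k=2^k$, Algorithm 1 is uniformly δ-safe. Its regret on every action sequence is at most $\sigma\sqrt{2T\ln\ln T}+O(\sqrt T)$.*

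*(ii) Suppose $\sigma>0$. For every uniformly δ-safe learner and every $\kappa\in(0,1)$, there are infinitely many $T$, and stationary opponents $q_T$, against which $M_T-G_T\ge\kappa\sigma\sqrt{2T\ln\ln T}$ with probability at least $1-\delta-o(1)$.*

## Evaluation

We compute the constants for the two normal-form games studied by Wang et al. The values below follow from the theorems and are not experimental measurements.

### Repeated Rock-Paper-Scissors

The opponent's unique minimax strategy is uniform. Against it, each action earns $-1$, $0$ or $1$ with equal probability. Since $\sigma$ and the regret scale with the rewards, $\sigma=\sqrt{2/3}$ in these units.

### Returning Served Table-Tennis Balls

The robot's reward matrix has rows $(0.6506,0.0648,0.5222)$, $(0.0449,0.3889,0.1222)$ and $(0.4103,0.5648,0.7444)$. The server's unique minimax strategy is approximately $(0.675,0.325,0)$, and the first and third rows are the best responses. The first has the larger standard deviation, which gives $\sigma\approx0.274$.

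| Leading coefficient of $\sqrt{T\ln T}$, for $\delta_t=\delta/t$ | Rock-paper-scissors | Table tennis |
|---|---|---|
| Optimum, attained by Algorithm 1 | 1.15 | 0.39 |
| Optimum with a constant budget, attained by Algorithm 1 | 1.41 | 0.48 |
| Lower bound for the KL algorithm | 2.00 | 0.67 |

In both games, Algorithm 1 has a smaller leading constant than the KL algorithm even when it also keeps a constant budget against arbitrary opponents.

## Conclusions

For normal-form games with known rewards and observed actions, we determined the optimal regret of δ-safe learning up to $O(\sqrt T)$ under polynomial risk and budget schedules. The leading term depends on the game only through the equilibrium standard deviation $\sigma$. A single algorithm attains it against arbitrary opponents, keeps the loss budget, and is δ-safe against stationary opponents. The exact second-order term remains open.

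## Derivation of the Regret Upper Bounds

We use Ville's (1939) inequality: a nonnegative supermartingale with initial value $x$ ever reaches a level $z>0$ with probability at most $x/z$.

**Proof of Lemma 1.** Fix $a$ and let $u_a(q)$ be the maximum on the right of (1). It lies in $[0,1]$, because $\pi^{\circ\top}\mathbf Aq\ge0$. The set of pairs $(q,u)$ with $u_a(q)\le u\le1$ is a polytope.

At a vertex with $u=0$, the pair $(a,q)$ is feasible in the definition of $\sigma$, so $\sum_jq_jA_{aj}^2\le\sigma^2$. Choose $K\ge1/u$ at all other vertices, for all $a$. The linear inequality $\sum_jq_jA_{aj}^2\le\sigma^2+Ku$ then holds at every vertex, hence on the polytope. Taking $u=u_a(q)$ gives (1).

For the last claim, $R_{aj}^2\le R_{aj}$ gives $A_{aj}^2\le v(1-v)+(1-2v)A_{aj}$. Averaging over $q$ bounds the left side of (1) by $1/4+|(\mathbf Aq)_a|\le1/4+u_a(q)$. ∎

**Two inequalities for $H$.** For all real $y$,

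$$
H(y+z)\le H(y)+H'(y)z+(1+H'(y))z^2\qquad(|z|\le1), \tag{3}
$$

$$
H\big(y+\ln(1+x)\big)\le H(y)+H'(y)x+x^2\qquad(|x|\le\tfrac12). \tag{4}
$$

For (3), note that $H''(s)\le e^s$ almost everywhere. The Taylor remainder is therefore at most $e^y(e^z-1-z)\le e^yz^2$, and $e^y\le1+H'(y)$.

For (4), the function $u\mapsto H(\ln u)+\ln u$ has derivative $\max\{1,1/u\}$ and is thus concave. Its tangent at $u=e^y$ gives

$$
H(y+\ln(1+x))\le H(y)+H'(y)x+x-\ln(1+x),
$$

and $x-\ln(1+x)\le x^2$.

**The potential.** Define

$$
F_t(c)=c+\sum_{\text{open }(a,k,i)}\beta_kH\big(Y_{t-1}(a,k,i)-\eta_{k,i}c\big)+\frac{w_t}n\sum_aH\Big(\frac{S_{t-1}(a)-c-b_t}{w_t}\Big).
$$

We call the summands of the last sum *barrier terms*. The function $F_t$ is convex, with $F_t'(c)=1-\sum_a\lambda_t(a,c)$. Hence $c_t$ minimizes it on $[\Theta_t,\infty)$.

Let $F_t^+$ be the same expression with $Y_t,S_t$ in place of $Y_{t-1},S_{t-1}$. Set $\Psi_t=\min_{c\ge\Theta_t}F_t^+(c)$ and $\Psi_0=\Theta_0=0$.

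**Lemma 5.** *On every action sequence, $G_t\ge\Psi_t-\Theta_t-E_t$, where $E_t=\sum_kf_k\min\{1,t/4^k\}$.*

*Proof.* For $t\ge2$ we have $F_t\le F_{t-1}^+$. Indeed, closing accounts removes nonnegative terms, $b_t$ and $w_t$ are nondecreasing, and $wH(s/w)$ is nonincreasing in $w$. Also $F_1(c)=c$ for $c\ge0$. Therefore

$$
\min_{c\ge\Theta_{t-1}}F_t(c)\le\Psi_{t-1}. \tag{5}
$$

Apply (4) to the accounts and (3) to the barrier terms, at $c=c_t$. The first-order terms sum to $\sum_a\lambda_t(a,c_t)r_t(a)$. This is at most $\pi_t^\top r_t$, because $\pi^{\circ\top}r_t\ge0$. The remainders of the accounts at scale $k$ sum to at most $nI_k\beta_k(I_k2^{-k})^2=f_k4^{-k}$. Thus

$$
\Psi_t\le F_t^+(c_t)\le F_t(c_t)+\pi_t^\top r_t+\sum_{k\ge k(t)}f_k4^{-k}+\xi_t, \tag{6}
$$

where $\xi_t$ is the total Taylor remainder of the barrier terms. We show that $F_t(c_t)+\xi_t\le\Psi_{t-1}+2/w_t$. There are two situations.

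*Some contender is not trusted.* Then $b_t\ge M_{t-1}+1$. All barrier terms and their derivatives vanish before the game, and the terms still vanish after it, so $\xi_t=0$. Since $F_t'\le1$, raising the lower limit on $c$ from $\Theta_{t-1}$ to $\Theta_t$ increases the minimum by at most $2/w_t$. Now use (5).

*Every contender is trusted.* An action attaining $M_{t-1}$ is then trusted, so $F_t'(\Theta_t)<0$. By convexity, $c_t$ also minimizes $F_t$ on $[\Theta_{t-1},\infty)$, and (5) gives $F_t(c_t)\le\Psi_{t-1}$. Write $y_a$ for the arguments of the barrier terms at $c_t$. Step 2 ensures $\frac1n\sum_aH'(y_a)\le1$, so (3) gives

$$
\xi_t\le\frac1{nw_t}\sum_a\big(1+H'(y_a)\big)\le\frac2{w_t}.
$$

Summing (6) over the games proves the lemma, since scale $k$ is open in $\min\{t,4^k\}$ of the first $t$ games. ∎

Next, put $L_k=\Gamma_k+\ln(2n^2I_k^4)$. This sequence is nondecreasing. The bounds $\Gamma_k+2\ln n\le2I_k$ and $\ln I_k\le I_k/e$ give $L_k\le5I_k$. Moreover,

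$$
\ln I_k\le\ln(1+\Gamma_k)+\ln(1+\ell)\le\sqrt{\Gamma_k}+\ell,
$$

and $\ln(2n^2)\le3\ell$. Hence

$$
L_k\le\big(\sqrt{\Gamma_k}+2\big)^2+7\ell. \tag{7}
$$

**Lemma 6.** *If $a$ is not trusted in game $t$, then, with $L=L_{k(t)}$,*

$$
S_{t-1}(a)\le\sqrt{2LV_{t-1}(a)}+4L+10\sqrt t+\Theta_t .
$$

*Proof.* Write $k=k(t)$, $S=S_{t-1}(a)$ and $V=V_{t-1}(a)\le4^k$. For each rate $\eta=\eta_{k,i}$, the corresponding account has weight at most $1$ at shift $\Theta_t$. Since $\eta\ge2^{-k}$,

$$
e^{Y_{t-1}(a,k,i)-\eta\Theta_t}\le1+\frac1{\beta_k\eta}\le\frac{2nI_k^32^k}{f_k}.
$$

Taking logarithms gives $\sum_{s<t}\ln(1+\eta r_s(a))\le L+\eta\Theta_t$. For $|x|\le1/2$ we have $\ln(1+x)\ge x-x^2/2-|x|^3$, so

$$
S\le\Theta_t+L/\eta+\eta V/2+\eta^2V. \tag{8}
$$

Let $\eta^*=\sqrt{2L/V}$, which is infinite if $V=0$. Let $\bar\eta=\min\{1/2,I_k2^{-k}\}$ be the largest rate.

If $\eta^*\le\bar\eta$, choose a rate in $[\eta^*,\eta^*+2^{-k}]$. Then $L/\eta+\eta V/2\le\sqrt{2LV}+2^{k-1}$ and $\eta^2V\le4L+2$.

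If $\eta^*>\bar\eta$, choose $\bar\eta$. Then $L/\eta\le2L+5\cdot2^k$, $\;\eta V/2\le\sqrt{2LV}$ and $\eta^2V\le2L$.

In both cases, (8) gives $S\le\Theta_t+\sqrt{2LV}+4L+5\cdot2^k$. Finally, $2^k\le2\sqrt t$. ∎

**Proof of Theorem 1.** By step 2, the second summand of (2) is at most $1$ at $c=c_t$ for an action attaining $M_{t-1}$. Since $H'(\ell)=n$, this means that

$$
c_t+b_t\ge M_{t-1}-B_t. \tag{9}
$$

(a) We claim that $\lambda_t(a,c_t)>0$ implies that some open account of $a$ has a positive score. This is immediate if $\mu_t(a,c_t)>0$. Otherwise $S_{t-1}(a)>c_t+b_t$. By (9), $a$ is a contender. Also $b_t<M_{t-1}$, so step 1 found every contender trusted. Thus $\mu_t(a,\Theta_t)>0$, which proves the claim.

Now suppose that $\pi_s$ is unsafe against $q$ for some $s\ge t$. As $\pi^\circ$ is safe, some action $a$ with $(\mathbf Aq)_a<0$ has $\lambda_s(a,c_s)>0$. Hence one of its accounts with $k\ge k(t)$ reaches a positive score. For such an action, $e^{Y(a,k,i)}$ is a nonnegative supermartingale starting at $d_k/(nI_k)$. Ville's inequality and a union bound over the accounts prove (a).

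(b) Since $H\ge0$, we have $\Psi_t\ge\Theta_t$. Apply Lemma 5.

(c) Keep only the barrier term of an action attaining $M_T$, and minimize over all real $c$. This gives

$$
\Psi_T\ge M_T-b_T+w_T\min_y\big(H(y)/n-y\big)\ge M_T-b_T-B_T,
$$

because the minimum is attained at $y=\ell$ and $H(\ell)\ge0$. From $f_k\le2^k$ we get $E_T\le2^{k(T)}+2T2^{-k(T)}\le4\sqrt T$. Lemma 5 therefore yields

$$
M_T-G_T\le b_T+B_T+\Theta_T+4\sqrt T. \tag{10}
$$

It remains to bound $b_T$. We have $b_T=M_{t-1}+1$ for some game $t\le T$ with an untrusted contender $a$. (Game 1 is such a game.) Write $M=M_{t-1}$, $L=L_{k(T)}$ and

$$
Q=4L+10\sqrt T+\Theta_T+B_T .
$$

Lemma 6 and the contender property give $M\le\sqrt{2LV_{t-1}(a)}+Q$. Apply (1) to the empirical distribution of $j_1,\dots,j_{t-1}$. Since $-S_{t-1}(a)\le B_T$, it gives

$$
V_{t-1}(a)\le\sigma^2T+K(M+B_T),
$$

which is also true when $t=1$. Thus $X=(M-Q)_+$ satisfies

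$$
X^2\le2L\sigma^2T+2LK(X+2Q).
$$

Solving this quadratic inequality,

$$
X\le2LK+\sigma\sqrt{2TL}+2\sqrt{LKQ}\le\sigma\sqrt{2TL}+3KL+Q.
$$

Consequently,

$$
b_T\le\sigma\sqrt{2TL}+3KL+2Q+1. \tag{11}
$$

By (7), $\sqrt L\le\sqrt\Gamma+2+\sqrt{7\ell}$ and $L=O(\Gamma+\ell)$. Substituting (11) into (10) proves (c). The argument used $(\sigma,K)$ only through (1) and $\sigma\le1/2$, so it also applies to $(1/2,1)$.

(d) Every score satisfies $Y_{t-1}(a,k,i)\le\eta_{k,i}S_{t-1}(a)$. Therefore $\lambda_t(a,c_t)>0$ implies $S_{t-1}(a)>c_t$. By (9) and (11), $c_t\ge M_{t-1}-o(t)$. The strong law of large numbers now shows that, eventually, only best responses have $\lambda_t(a,c_t)>0$.

If $\max_a(\mathbf Aq)_a>0$, then eventually $c_t>\Theta_t$, so these weights sum to one. Otherwise $\pi^\circ$ is itself a best response. ∎

**Proof of Theorem 2(i).** We have $\sum_k1/(k(k+1))=1$. For $k\ge k(t)$ we have $\delta_{4^k}\le\delta_t$, and for every $k$ we have $\varepsilon_{4^k}\min\{1,t/4^k\}\le\varepsilon_t$. Safety and the budget thus follow from Theorem 1(a) and (b).

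The sequence $\Gamma_k=\Lambda_{4^k}+2\ln(k(k+1))$ is nondecreasing and $O(k)$. For $k=k(T)$ we have $\Lambda_{4^k}\le\Lambda_T+3$. Also $k\le1+\Lambda_T/\gamma$, since $\Lambda_T\ge\gamma\ln T$. Using $\ln(k+1)\le\sqrt k$,

$$
\Gamma_k\le\Lambda_T+4\sqrt{\Lambda_T/\gamma}+7 .
$$

Hence $\sqrt{\Gamma_k}\le\sqrt{\Lambda_T}+2/\sqrt\gamma+\sqrt7$, and Theorem 1(c) gives the bound. ∎

**Proof of Theorem 4(i).** The series $\sum_k1/(k\ln^2(k+1))$ has sum less than $4$, so Theorem 1(a) with $t=1$ gives uniform safety. The sequence $\Gamma_k=\ln(4k\ln^2(k+1)/\delta)$ is nondecreasing and $O(k)$, and $\sqrt{\Gamma_{k(T)}}\le\sqrt{\ln\ln T}+O(1)$. Apply Theorem 1(c). ∎

## Derivation of the Regret Lower Bounds

**A family of opponents.** Assume $\sigma>0$, and let $(a,q^\circ)$ attain the maximum defining $\sigma$. For $|\theta|\le1/2$, put

$$
q^\theta_j=q^\circ_j(1+\theta A_{aj}).
$$

This is a distribution with the same support as $q^\circ$, and $(\mathbf Aq^\theta)_a=\theta\sigma^2$. Let $\mathbb P_\theta$ be the law of the interaction against $q^\theta$. The learner's seed belongs to the initial σ-field, so $\pi_t$ is determined before $j_t$.

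For every strategy $\pi$,

$$
\pi^\top\mathbf Aq^\theta=\pi^\top\mathbf Aq^\circ+\theta\,s(\pi),\qquad\pi^\top\mathbf Aq^\circ\le0,
$$

where $s(\pi)=\sum_jq^\circ_jA_{aj}(\pi^\top\mathbf A)_j$. Call game $t$ a *bet* if $s(\pi_t)>0$. Two facts follow.

- If game $t$ is not a bet and $\theta>0$, then $\pi_t^\top\mathbf Aq^\theta\le0$. The expected regret in that game is at least $\theta\sigma^2$.
- If game $t$ is a bet, then $\pi_t$ is unsafe against $q^\theta$ for every $\theta<0$.

The probability of an event determined by finitely many games is continuous in $\theta$. Letting $\theta\uparrow0$ in the second fact, a $(\delta_t)$-safe learner satisfies

$$
\mathbb P_0(\text{game }t\text{ is a bet})\le\delta_t. \tag{12}
$$

In the same way, a uniformly δ-safe learner ever bets with $\mathbb P_0$-probability at most $\delta$.

Given $T$ and $\Lambda>0$, set $\theta=\sigma^{-1}\sqrt{2\Lambda/T}$, and suppose $\theta\le1/2$. Put $z_t=\ln(1+\theta r_t(a))$ and $Z_t=\sum_{s\le t}z_s$. Then $e^{Z_t}$ is the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ after $t$ games. For $|x|\le1/2$,

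$$
(1+x)\ln(1+x)\le x+x^2/2+|x|^3/3,\qquad(1+x)\ln^2(1+x)\le x^2 .
$$

Taking expectations under $q^\circ$ gives

$$
0\le D:=\mathbb E_\theta z_t\le\frac{(1+\theta)\Lambda}T,\qquad\mathbb E_\theta z_t^2\le\frac{2\Lambda}T,\qquad\theta\sigma^2T=\sigma\sqrt{2T\Lambda}=\frac{2\Lambda}\theta. \tag{13}
$$

**Proof of Theorem 2(ii).** Write $\Lambda=\Lambda_T=\Lambda'+\Lambda''$, where $\Lambda'=\ln(1/\delta_T)$ and $\Lambda''=\ln(\sqrt T/\varepsilon_T)\ge0$. The claimed bound is nonpositive if $\sigma=0$, if $\Lambda<1$, or if $\theta>1/2$. Assume that none of these holds. Put $y=\ln\Lambda$, and take expectations under $\mathbb P_\theta$.

Let $N_t$ be the number of bets in the first $t$ games, and let $Z_t^{\rm b}$ be the sum of $z_s$ over those bets. Both $Z_t-Dt$ and $Z_t^{\rm b}-DN_t$ are martingales. Define

$$
U=\max_{t\le T}|Z_t-Dt|+\max_{t\le T}|Z_t^{\rm b}-DN_t|.
$$

Doob's $L^2$ inequality and (13) give $\mathbb EU\le4\sqrt{2\Lambda}\le6\sqrt\Lambda$.

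*Step 1: few bets occur before the evidence arrives.* Let $\tau$ be the first $t\ge0$ with $Z_t>\Lambda'-2y$, capped at $T$. The event that $t\le\tau$ and game $t$ is a bet is determined before game $t$, and $Z_{t-1}\le\Lambda'-2y$ on it. By (12) and $\gamma\le1$, its $\mathbb P_\theta$-probability is at most

$$
e^{\Lambda'-2y}\delta_t\le\frac{T}{t\Lambda^2}.
$$

This is at most $1/\Lambda$ for $t>T/\Lambda$. Hence

$$
\mathbb EN_\tau\le2T/\Lambda. \tag{14}
$$

*Step 2: a large gain requires many bets.* If $\Lambda''=0$, set $\nu=0$ and $\mathcal E=\emptyset$. The budget is not used in this case. Otherwise, let $\nu$ be the first $t$ with $G_t\ge\sqrt T$, capped at $T$, and let

$$
\mathcal E=\{\nu<T,\ Z_\nu^{\rm b}\le\Lambda''-y\}.
$$

Consider the hybrid opponent that draws from $q^\circ$ in bets and from $q^\theta$ in all other games. Denote its law by $\mathbb P'$. The player's conditional expected gain is nonpositive in both kinds of game. By the budget, $G_t+\varepsilon_T$ is therefore a nonnegative $\mathbb P'$-supermartingale for $t\le T$. Ville's inequality gives $\mathbb P'(\nu<T)\le e^{-\Lambda''}$.

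The likelihood ratio of $\mathbb P_\theta$ to $\mathbb P'$ is $e^{Z_t^{\rm b}}$, since the two opponents differ only in bets. Thus

$$
\mathbb P_\theta(\mathcal E)\le e^{\Lambda''-y}\,\mathbb P'(\nu<T)\le1/\Lambda. \tag{15}
$$

*Step 3: the two delays add.* Let $\omega=\max\{\tau,\nu\}$. Suppose that $\omega<T$ and that $\mathcal E$ fails. Then $Z_\tau>\Lambda'-2y$ and $Z_\nu^{\rm b}\ge\Lambda''-y$. Also $N_\nu\le N_\tau+\omega-\tau$. Therefore

$$
D(\omega+N_\tau)\ge D\tau+DN_\nu\ge\Lambda-3y-U .
$$

The upper bound on $D$ in (13) now gives

$$
\omega+N_\tau\ge T(1-\theta)-(3y+U)T/\Lambda .
$$

This inequality is trivially true when $\omega=T$, and its right side never exceeds $T$. Taking expectations and using (14) and (15),

$$
\mathbb E[\omega-N_\tau]\ge T\Big(1-\theta-\frac{3y+6\sqrt\Lambda+5}\Lambda\Big)\ge T\Big(1-\theta-\frac{14}{\sqrt\Lambda}\Big). \tag{16}
$$

*Step 4: the regret.* Every summand of $\mathcal R_T(q^\theta)$ is nonnegative before taking expectations. Keep only the games up to $\tau$ that are not bets, and all games in $(\tau,\omega]$. By optional stopping,

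$$
\mathcal R_T(q^\theta)\ge\theta\sigma^2\,\mathbb E[\omega-N_\tau]-\mathbb E[G_\omega-G_\tau].
$$

If $\omega=\tau$, the last difference is zero. Otherwise $\Lambda''>0$ and $\omega=\nu$, so $G_\omega\le\sqrt T+1$ and $G_\tau\ge-\varepsilon_T\ge-\sqrt T$. The difference is therefore at most $3\sqrt T$. Combining this with (13) and (16),

$$
\mathcal R_T(q^\theta)\ge\sigma\sqrt{2T\Lambda}-2\Lambda-14\sigma\sqrt{2T}-3\sqrt T,
$$

which implies the claim. ∎

**Proof of Proposition 3.** Let $\tilde q$ be the empirical distribution before game $t$. The algorithm maximizes its worst-case payoff over

$$
\Omega_t=\big\{q:(t-1)\,\mathrm{KL}(\tilde q\,\|\,q)\le m\ln t-\ln\delta\big\}.
$$

Its strategy is thus safe against all of $\Omega_t$. If $(t-1)\mathrm{KL}(\tilde q\|q^\circ)<m\ln t$, then by continuity $\Omega_t$ contains $q^{\theta'}$ for some $\theta'<0$, so game $t$ is not a bet.

Fix $\kappa\in(0,1)$ and take $\Lambda=\kappa m\ln T$ in (13). Under $\mathbb P_\theta$,

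$$
(t-1)\mathrm{KL}(\tilde q\|q^\circ)=(t-1)\mathrm{KL}(\tilde q\|q^\theta)+Z_{t-1}.
$$

The first term on the right is nonnegative and has mean at most $m-1$, because KL divergence is at most $\chi^2$ divergence. The second has mean at most $(1+o(1))\kappa m\ln T$ and variance $O(\ln T)$.

By the inequalities of Markov and Chebyshev, the probability of a bet tends to zero uniformly over $T/\ln T\le t\le T$. Hence

$$
\mathcal R_T(q^\theta)\ge(1-o(1))\,\sigma\sqrt{2\kappa mT\ln T}.
$$

Since $\kappa<1$ was arbitrary, the claim follows. ∎

**Proof of Theorem 4(ii).** Let $\zeta$ be the time of the first bet, and put $T_k=k!$. The probabilities $p_k=\mathbb P_0(T_{k-1}<\zeta\le T_k)$ have sum at most $\delta$. Hence $p_k\le1/k$ for infinitely many $k$, and we restrict attention to these.

Choose $\kappa^2<\kappa_1<\kappa_2<1$, and apply (13) with $T=T_k$ and $\Lambda=\kappa_1\ln k$. A change of measure and Chebyshev's inequality give

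$$
\mathbb P_\theta(T_{k-1}<\zeta\le T_k)\le\mathbb P_\theta(Z_{T_k}>\kappa_2\ln k)+k^{\kappa_2}p_k\longrightarrow0 .
$$

The KL divergence between $\mathbb P_\theta$ and $\mathbb P_0$ over the first $T_{k-1}$ games is $DT_{k-1}=O(k^{-1}\ln k)$. Pinsker's inequality therefore gives $\mathbb P_\theta(\zeta\le T_{k-1})\le\delta+o(1)$.

Thus, with probability at least $1-\delta-o(1)$, none of the first $T=T_k$ games is a bet. On this event,

$$
\sum_{t\le T}\big((\mathbf Aq^\theta)_a-\pi_t^\top\mathbf Aq^\theta\big)\ge\sigma\sqrt{2\kappa_1T\ln k}.
$$

The left side differs from $S_T(a)-G_T$ by a martingale with bounded increments, which is $O(\sqrt T)$ in probability. Finally, $M_T\ge S_T(a)$, $\;\ln k\sim\ln\ln T_k$ and $\sqrt{\kappa_1}>\kappa$. ∎
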